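# Near-Optimal Domain Reduction for Monotone Functions under Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Draw $k$ samples from an unknown product distribution on $\mathbb R^d$, and recombine their coordinates into a grid of $k^d$ points. We study how large $k$ must be for this grid to preserve the distance from a given Boolean function to the class of monotone functions. To retain half of a distance $\varepsilon$, Black, Chakrabarty and Seshadhri showed that $k=O((d/\varepsilon)^7)$ is sufficient and that $k=\Omega(\sqrt d)$ is necessary. General uniform laws for product spaces give $O(d^2/\varepsilon^2)$. We prove that the answer is $\tilde\Theta(d/\varepsilon)$. We also determine, up to logarithmic factors, the number of samples needed for proper agnostic learning of monotone functions with membership queries. Both upper bounds follow from a uniform law that also covers polytopes and convex sets. The proof controls the boundary of a monotone set through the Hellinger distance between the true distribution and a shifted copy of it. It combines this with a reweighting along each axis-parallel line that accounts for the labels.

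## 1 Introduction

Monotone classifiers are a basic nonparametric class in learning theory and property testing. On $\mathbb R^d$ with $d\ge2$ they have infinite VC dimension, so no finite sample controls their errors under all distributions. Independent features change this picture. The coordinates of $k$ samples can then be recombined into a random grid, and one may hope to solve the problem on the grid instead. This is known as *domain reduction*.

Black, Chakrabarty and Seshadhri [BCS20] proved that the approach works. If $f$ is $\varepsilon$-far from monotone, then its restriction to a random grid of side $O((d/\varepsilon)^7)$ is $(\varepsilon/2)$-far in expectation. Their theorem is what extends hypergrid monotonicity testers to continuous domains and unknown product distributions [BCS20, BCS23]. They also proved that side $\Omega(\sqrt d)$ is necessary. The best upper bound that we can extract from the literature is $O(d^2/\varepsilon^2)$, through uniform laws for product distributions [CD17, LM19, HMS26]. So the exponents of both $d$ and $\varepsilon$ have remained undetermined.

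We determine both. Side $O\big(\frac d\varepsilon\log^2\frac{2d}\varepsilon\big)$ is sufficient, and side $\frac d{4\varepsilon}$ is necessary. More generally, the errors of monotone classifiers on the grid converge at the rate of a class of VC dimension $\tilde O(d)$. Our starting point is the comparison between a distribution and its own shifted copy, which Zhuo and Nagarajan [ZN26] use for semi-bandit learning.

### 1.1 Problem Definition

All sets and functions are Borel. We write $\mathbf Q(\phi)$ for the integral of $\phi$ under a distribution $\mathbf Q$.

**Distance to Monotonicity.** A function $g:\mathbb R^d\to\{0,1\}$ is *monotone* if it is nondecreasing in every coordinate. Given $f:\mathbb R^d\to\{0,1\}$, let
$$\mathrm{err}_{\mathbf Q}(g)=\Pr_{x\sim\mathbf Q}[g(x)\ne f(x)],\qquad \mathrm{dist}_{\mathbf Q}(f)=\inf_{g\text{ monotone}}\mathrm{err}_{\mathbf Q}(g).$$

**Domain Reduction.** Let $\mathbf D=\mathcal D_1\times\dots\times\mathcal D_d$ be any product distribution, and let $X^1,\dots,X^k$ be independent samples from it. Let $\mathcal E_i$ be uniform on the multiset $\{X^1_i,\dots,X^k_i\}$, and put $\mathbf E=\mathcal E_1\times\dots\times\mathcal E_d$. Then $\mathrm{dist}_{\mathbf E}(f)$ is the distance to monotonicity of the restriction of $f$ to the random grid. Repeated values make no difference, by Lemma 3. The task is to compare $\mathrm{dist}_{\mathbf E}(f)$ with $\mathrm{dist}_{\mathbf D}(f)$. The function $f$ is arbitrary, but it is fixed before the samples are drawn.

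**Proper Agnostic Learning with Queries.** The learner receives $k$ samples from an unknown product distribution $\mathbf D$ and may evaluate $f$ at any point. It must return a monotone $g$ whose *excess error* $\mathrm{err}_{\mathbf D}(g)-\mathrm{dist}_{\mathbf D}(f)$ is small. We count samples only, and place no limit on queries or running time.

### 1.2 Results and Techniques

Throughout, $C$ is an absolute constant. The first theorem settles domain reduction up to logarithmic factors.

**Theorem 1.**

*(a) For every product distribution $\mathbf D$, every $f$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Big|\sqrt{\mathrm{dist}_{\mathbf E}(f)}-\sqrt{\mathrm{dist}_{\mathbf D}(f)}\Big|\le C\sqrt{\frac dk}\,\log\frac{2k}\delta .$$

*(b) Let $\mathbf D$ be uniform on $(0,1)^d$ and let $0<\varepsilon\le1/8$. There is an $f$ with $\mathrm{dist}_{\mathbf D}(f)=\varepsilon$ such that, for every $k$,*
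$$\mathbb E[\mathrm{dist}_{\mathbf E}(f)]\le\varepsilon\Big(1-\frac1{\sqrt{1+12k\varepsilon/d}}\Big).$$

Part (a) with $\delta=1/4$ shows that $k=O(\frac d\varepsilon\log^2\frac{2d}\varepsilon)$ retains expected distance $\varepsilon/2$. Part (b) shows that every $k<\frac d{4\varepsilon}$ fails to do so.

The theorem also gives the rate of convergence. Take $\delta=1/k$ in part (a). For $k\ge d/\varepsilon$, the worst-case expected loss in distance then lies between $\sqrt{\varepsilon d/(13k)}$ and $O(\sqrt{\varepsilon d/k}\,\log k)$.

Part (a) comes from a uniform law, which needs one definition.

**Definition 1.** A set $U\subseteq\mathbb R^d$ is *unate* if there are signs $\sigma_1,\dots,\sigma_d$ such that $\mathbf 1_U(x)$ is nondecreasing in each $\sigma_ix_i$. A set $G$ has *order* $a$ if $G$ or its complement is one of the following:

1. a Boolean combination of $r\ge1$ unate sets, with $a=r$;
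2. an intersection of $N\ge1$ unate sets, with $a=\sqrt{1+\ln N}$;
3. a set that meets every axis-parallel line in an interval, with $a=\sqrt d$.

**Theorem 2.** *Fix a product distribution $\mathbf D$, a function $s:\mathbb R^d\to[0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $a$ and all sets $G$ of order $a$,*
$$\Big|\sqrt{\mathbf E(s\mathbf 1_G)}-\sqrt{\mathbf D(s\mathbf 1_G)}\Big|\le C\sqrt{\frac{ad}k}\,\log\frac{2k}\delta .$$

The weight $s$ carries the labels, and no regularity is assumed of it. As a consequence, minimizing the error on the grid is a nearly optimal use of samples among all proper learners.

**Theorem 3.** *Let $0\le\varepsilon\le1/8$ and $0<\alpha<1/16$. Consider proper agnostic learning with queries on instances with $\mathrm{dist}_{\mathbf D}(f)\le\varepsilon$. The number of samples necessary and sufficient for expected excess error $\alpha$ is*
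$$\tilde\Theta\Big(\frac{d(\varepsilon+\alpha)}{\alpha^2}\Big).$$

**Remark 4.** Halfspaces are unate. So Theorem 2 estimates the errors of all polytopes with $N$ facets to within $\alpha$ from $\tilde O(d\sqrt{1+\ln N}/\alpha^2)$ samples. For all convex sets it uses $\tilde O(d^{3/2}/\alpha^2)$ samples, whereas the bound in [HMS26] is $O(d^2/\alpha^2)$. We do not claim that these two rates are optimal. We also leave open whether the logarithm in Theorem 1(a) is needed.

We now outline the proof. When the marginals are continuous, $\mathbf E$ and $\mathbf D$ are mutually singular, so their Hellinger distance is of no use. The analysis in [ZN26] gets around this by shifting each true CDF $F$ by a multiple of about $\sqrt{F(1-F)}$. The shifted distribution dominates the empirical one and is close to $\mathbf D$ in Hellinger distance. Squared Hellinger distances add over coordinates, so the dimension costs only a factor $\sqrt d$.

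That argument handles monotone sets when $s\equiv1$. It does not apply to $s\mathbf 1_G$, because an arbitrarily small shift can change every label. We therefore split the sampling error on each axis-parallel line into two parts, using cells adapted to $s$ on that line.

- The error *between* cells is a reweighting of the true distribution. It does not depend on $G$, and its contributions from different coordinates are independent.
- The error *within* cells matters only where the line crosses the boundary of $G$. We size the cells so that this error has the profile $\sqrt{F(1-F)}$. The shifted distribution then bounds its sum over all coordinates.

This gives a stability lemma (Lemma 7) for the total effect of replacing single marginals. Replacing all the marginals in a random order proves Theorem 2.

### 1.3 Related Work

Domain reduction for $d=1$ is due to Berman, Raskhodnikova and Yaroslavtsev [BRY14], and the first result for general $d$ is [BCS20]. Harms and Yoshida [HY22] gave a different reduction, based on partitioning the space into blocks, which uses $\tilde O((d/\varepsilon)^3)$ samples for monotonicity testing. Our hard instance is a rescaled variant of the Centrist function of [BCS20]. They bound the probability that its restriction has any violation. We compute the distance of the restriction exactly, which gives the stronger lower bound.

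Cai and Daskalakis [CD17], Livni and Mansour [LM19], and Holzman, Moran and Shlimovich [HMS26] prove uniform laws under product distributions. If a family has VC dimension at most $v$ on every axis-parallel line, then $O(d^2v/\alpha^2)$ samples give accuracy $\alpha$ with constant probability. The error sets $\{g\ne f\}$ of monotone functions have $v\le1$, and this is the source of the $O(d^2/\varepsilon^2)$ bound above. The factor $d^2$ comes from adding up $d$ one-dimensional errors.

Shifted distributions were introduced for auctions by Guo, Huang and Zhang [GHZ19]. Guo, Huang, Tang and Zhang [GHTZ21] analyzed them in Hellinger distance and obtained $\tilde O(d/\alpha^2)$ sample bounds for strongly monotone problems. Zhuo and Nagarajan [ZN26] use them in a stability lemma for semi-bandit feedback; see also Hu and Ghuge [HG26]. These support-independent bounds require monotonicity of the objective, which the classification error against an arbitrary $f$ does not have.

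Lemma 4 below is a weighted form of the classical $O(\sqrt d)$ bound on the total influence of a monotone function [BT96]. Related weighted influences appear in [KMS12]. Our treatment of intersections adapts the telescoping argument of Kane [Kan14].

## 2 Preliminaries

The squared Hellinger distance is $\mathrm H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. The next two lemmas are standard; see [GS02] and [BLM13].

**Lemma 1.** *The total variation distance satisfies $\mathrm{TV}(P,Q)\le\sqrt2\,\mathrm H(P,Q)$. For product distributions, $\mathrm H^2(\prod_iP_i,\prod_iQ_i)\le\sum_i\mathrm H^2(P_i,Q_i)$.*

**Lemma 2 (Bernstein's inequality).** *Let $Y_j$ be independent and centered, with $|Y_j|\le M$ and $\sum_j\mathbb EY_j^2\le V$. For every $L>0$, we have $|\sum_jY_j|\le\sqrt{2VL}+ML$ with probability at least $1-2e^{-L}$.*

A monotone function on a finite grid extends to $\mathbb R^d$ by taking the upward closure of its ones. We use this fact without further comment.

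**Lemma 3.** *Suppose that $f(x)=f'(\phi_1(x_1),\dots,\phi_d(x_d))$, where each $\phi_i$ is nondecreasing and has finite range. Let $\mathbf Q$ be a product distribution, with image $\mathbf Q'$ under $(\phi_1,\dots,\phi_d)$. Then $\mathrm{dist}_{\mathbf Q}(f)=\mathrm{dist}_{\mathbf Q'}(f')$.*

*Proof.* Composing a monotone function with the maps $\phi_i$ proves "$\le$". For the converse, take a monotone $g$. For every $i$ and every value of $\phi_i$ with positive probability, independently draw one preimage from the conditional distribution. The restriction of $g$ to these representatives is monotone. Its expected error against $f'$ under $\mathbf Q'$ is $\mathrm{err}_{\mathbf Q}(g)$. ∎

## 3 Uniform Convergence on Random Grids

This section proves Theorem 2, and deduces from it the upper bounds in Theorems 1 and 3.

Each $\mathcal D_i$ is the image of the uniform distribution on $(0,1)$ under its quantile function, which is nondecreasing. Generate the samples in this way, and pull $s$ and $G$ back to $(0,1)^d$. This preserves $\mathbf D(s\mathbf 1_G)$, $\mathbf E(s\mathbf 1_G)$ and each case of Definition 1. So **we assume that all true marginals are uniform on $(0,1)$**.

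Sections 3.1 and 3.2 are stated in dimension $n$, since we will apply them after fixing $d-n$ coordinates. Define
$$\lambda=1+\ln n,\qquad w(u)=\min\{u,1-u\}+\frac1n\quad\text{for }u\in[0,1].$$
We will repeatedly use the estimate
$$\frac12\le\int_0^1\frac{du}{w(u)}=2\ln\Big(1+\frac n2\Big)\le2\lambda.\tag{1}$$
We identify each axis-parallel line $\ell$ with $(0,1)$. The notation $\mathbb E_{\ell\parallel i}$ denotes the average over lines in direction $i$, with the other coordinates uniform.

### 3.1 Boundary Weight via Hellinger Distance

A *half-line with endpoint* $\tau\in[0,1]$ is one of the subsets $\{u<\tau\}$ and $\{u\le\tau\}$ of $(0,1)$, or the complement of one of them. For $Y\subseteq(0,1)$, let $c(Y)$ be the infimum of $\sum_j\sqrt{w(\tau_j)}$ over all representations of $Y$ as a Boolean combination of finitely many half-lines with endpoints $\tau_j$. The *boundary weight* of $G\subseteq(0,1)^n$ is
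$$\partial(G)=\sum_{i=1}^n\mathbb E_{\ell\parallel i}\,c(G\cap\ell).$$
These expectations may be read as upper integrals, since we only bound them by measurable functions.

**Lemma 4.** *Every unate set $U\subseteq(0,1)^n$ has $\partial(U)\le2\sqrt{n\lambda}$.*

*Proof.* Since $w$ is symmetric, we may reflect coordinates and assume that $\mathbf 1_U$ is monotone. Then $U\cap\ell$ is an upper half-line, whose endpoint we call $\tau_\ell$.

Let $b=\sqrt w-1/\sqrt n$. Then $b(0)=b(1)=0$, and $(b')^2=1/(4w)$ almost everywhere. For small $\theta\ge0$, let $\mathcal D_\theta$ be the shifted distribution with CDF $u-\theta b(u)$ and density $1-\theta b'(u)$. By (1) and the inequality $(\sqrt{1+z}-1)^2\le z^2$,
$$\mathrm H^2(\mathcal D_0,\mathcal D_\theta)\le\frac{\theta^2}2\int_0^1(b')^2\le\frac{\theta^2\lambda}4.$$
Lemma 1 now gives
$$\mathcal D_\theta^n(U)-\mathcal D_0^n(U)\le\theta\sqrt{n\lambda/2}.$$
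The function $\theta\mapsto\mathcal D_\theta^n(U)=\int_U\prod_i(1-\theta b'(x_i))\,dx$ is a polynomial. Its derivative at zero is
$$\sum_i\mathbb E_{\ell\parallel i}\int_{\tau_\ell}^1(-b')=\sum_i\mathbb E_{\ell\parallel i}\,b(\tau_\ell),$$
so this sum is at most $\sqrt{n\lambda/2}$. Since $\sqrt w=b+1/\sqrt n$, we obtain $\partial(U)\le\sqrt{n\lambda/2}+\sqrt n\le2\sqrt{n\lambda}$. ∎

Lemma 4 is enough for monotone functions. The extension to the other sets in Definition 1 is proved in Appendix B.

**Lemma 5.** *Let $G\subseteq(0,1)^d$ have order $a$, and let $G'\subseteq(0,1)^n$ be obtained from $G$ by fixing $d-n$ coordinates, where $1\le n\le d$. Then $\partial(G')\le4a\sqrt{n\lambda}$.*

### 3.2 Stability Lemma with Arbitrary Labels

Fix $s:(0,1)^n\to[0,1]$. On a line $\ell$ in direction $i$, the sampling error is the signed measure
$$\Delta_\ell(Y)=\int_Ys\,d\mathcal E_i-\int_Ys\,du,$$
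where $s$ is restricted to $\ell$. We need a routine one-dimensional estimate, which is proved in Appendix A.

**Lemma 6.** *Fix a line $\ell$ and $L\ge1$. With probability at least $1-4k^2e^{-L}$, every interval $J$ satisfies*
$$|\Delta_\ell(J)|\le\sqrt{\frac{2L}k\int_Js\,du}+\frac{5L}k.$$

Let $\mathbf D$ be uniform on $(0,1)^n$, and let $\mathbf D^{(i)}$ be obtained from it by replacing the $i$-th marginal with $\mathcal E_i$. The next lemma is the main step. It shows that the $n$ replacement errors add up at the scale $\sqrt n$, even when $G$ is chosen after seeing the samples.

**Lemma 7 (Stability).** *Let $L\ge\lambda$ and $nL/k\le\gamma\le1$. There is a random variable $B\ge0$, with $\mathbb EB\le76nk^2e^{-L}$, for which the following holds. For every $K\ge1$ and every $G\subseteq(0,1)^n$ with $\partial(G)\le K\sqrt{n\lambda}$,*
$$\Big|\sum_{i=1}^n\big(\mathbf D^{(i)}(s\mathbf 1_G)-\mathbf D(s\mathbf 1_G)\big)\Big|\le31L\sqrt{\frac n{\gamma k}}\,\big(\mathbf D(s\mathbf 1_G)+K\gamma\big)+B.$$

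The proof has four steps.

**Cells on each line.** Put $h=s+\gamma$. On a line $\ell$, let $\mu$ be the measure with density $h$, and let $\nu$ be the measure with density $h/(\gamma w)$. The latter density is at least $1/w$, so the total mass $m$ of $\nu$ is at least $1/2$ by (1). Partition the line into $\lceil2m\rceil$ intervals of equal $\nu$-mass, called *cells*. Each cell $I$ has $\frac14\le\nu(I)\le\frac12$.

We have $|(\ln w)'|=1/w$ almost everywhere, and $\int_Idu/w\le\nu(I)\le\frac12$. So $w$ varies by a factor of at most $e^{1/2}<2$ on a cell. Since $\mu(I)=\gamma\int_Iw\,d\nu$,
$$\frac{\gamma w(u)}8\le\mu(I)\le\gamma w(u)\qquad\text{for every }u\text{ in the closure of }I.\tag{2}$$
The cells do not depend on the samples or on $G$. Their endpoints are quantiles of a positive Borel density, so they depend measurably on the line.

**Splitting the error.** Given a point $x$ and a direction $i$, let $\ell$ be the line through $x$ in that direction, and let $I$ be the cell containing $x_i$. Define
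$$\zeta_i(x)=\frac{\Delta_\ell(I)}{\mu(I)},\qquad Z(x)=\sum_{i=1}^n\zeta_i(x).$$
On the same line, define the residual signed measure
$$R_\ell(Y)=\Delta_\ell(Y)-\int_Yh\,\zeta_i\,du.$$
By construction, $R_\ell(I)=0$ for every cell $I$. Fubini's theorem gives
$$\sum_i\big(\mathbf D^{(i)}(s\mathbf 1_G)-\mathbf D(s\mathbf 1_G)\big)=\mathbf D(hZ\mathbf 1_G)+\sum_i\mathbb E_{\ell\parallel i}\,R_\ell(G\cap\ell).\tag{3}$$

**The error between cells.** Fix $x$. Then $Z(x)$ is a sum of $nk$ independent centered variables, one for each sample coordinate $X_i^j$:
$$Y_{ij}=\frac{(s\mathbf 1_I)(X_i^j)-\int_Is\,du}{k\,\mu(I)}.$$
Here $s$, $I$ and $\mu$ refer to the line through $x$ in direction $i$. From (2), $w\ge1/n$ and $\int_Is^2\le\mu(I)$, we get
$$|Y_{ij}|\le\frac{8n}{\gamma k},\qquad\sum_{i,j}\mathbb EY_{ij}^2\le\frac{8W(x)}{\gamma k},\qquad\text{where }W(x)=\sum_i\frac1{w(x_i)}.$$

For $x\sim\mathbf D$, the terms of $W(x)$ are independent, lie in $[0,n]$, and have mean at most $2\lambda$. By Lemma 2,
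$$W(x)\le2n\lambda+\sqrt{4n^2\lambda L}+nL\le5nL$$
outside a set of measure $2e^{-L}$. For each $x$ with $W(x)\le5nL$, apply Lemma 2 to the variables $Y_{ij}$. With probability at least $1-2e^{-L}$,
$$|Z(x)|\le L\sqrt{\frac{80n}{\gamma k}}+\frac{8nL}{\gamma k}\le17L\sqrt{\frac n{\gamma k}},\tag{4}$$
where the second inequality uses $n\le\gamma k$.

Let $\beta_0$ be the measure of the set of points at which (4) fails. Then $\mathbb E\beta_0\le4e^{-L}$. At every point we have the crude bound $|hZ|\le2n\cdot8n/\gamma\le16nk$. Therefore, for every $G$,
$$|\mathbf D(hZ\mathbf 1_G)|\le17L\sqrt{\frac n{\gamma k}}\,\big(\mathbf D(s\mathbf 1_G)+\gamma\big)+16nk\beta_0.\tag{5}$$

**The error within cells.** Call a line *good* if the event in Lemma 6 holds for it. On a good line, let $J$ be a subinterval of a cell $I$, and let $\tau$ lie in the closure of $I$. By (2) we have $\int_Js\le\gamma w(\tau)$. We also have $L/k\le\gamma/n\le\gamma w(\tau)$. Hence
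$$|\Delta_\ell(J)|\le7\sqrt{\gamma w(\tau)L/k}.$$

A lower half-line with endpoint $\tau$ consists of whole cells, on which $R_\ell$ vanishes, and at most one such subinterval $J\subseteq I$. The absolute value of its residual is therefore at most
$$|\Delta_\ell(J)|+\frac{\mu(J)}{\mu(I)}\,|\Delta_\ell(I)|\le14\sqrt{\gamma w(\tau)L/k}.$$

Now let $Y$ be a Boolean combination of lower half-lines $J_1,\dots,J_r$. These sets are nested, so $\mathbf 1_Y=c_0+\sum_jc_j\mathbf 1_{J_j}$ with all $c_j\in\{-1,0,1\}$. The whole line has residual zero. It follows that, on a good line,
$$|R_\ell(Y)|\le14\sqrt{\gamma L/k}\;c(Y).$$

On any line, $|R_\ell(Y)|\le|\Delta_\ell(Y)|+\sum_I|\Delta_\ell(I)|\le3$. Let $\beta_i$ be the measure of the lines in direction $i$ that are not good, so that $\mathbb E\beta_i\le4k^2e^{-L}$. Since $\partial(G)\le K\sqrt{nL}$,
$$\sum_i\mathbb E_{\ell\parallel i}\,|R_\ell(G\cap\ell)|\le14KL\sqrt{\frac{\gamma n}k}+3\sum_{i=1}^n\beta_i.\tag{6}$$

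Set $B=16nk\beta_0+3\sum_{i=1}^n\beta_i$. This variable does not depend on $G$ or $K$, and
$$\mathbb EB\le(64nk+12nk^2)e^{-L}\le76nk^2e^{-L}.$$
Substituting (5) and (6) into (3) proves Lemma 7. ∎

### 3.3 Bounding the Error using the Stability Lemma

We now prove Theorem 2. Set
$$L=\ln\frac{76k^5}\delta,\qquad\gamma_0=\frac{62^2L^2d}k.$$
If $\gamma_0>1$, the theorem is trivial for large enough $C$. So assume that $\gamma_0\le1$. Then $d\le k$, and the hypotheses of Lemma 7 hold for all $n\le d$ and all $\gamma\in[\gamma_0,1]$. Fix one such $\gamma$ for now.

**Replacing the marginals in random order.** For $A\subseteq[d]$, let $\mathbf H_A$ be the product distribution with marginals $\mathcal E_i$ for $i\in A$ and $\mathcal D_i$ for $i\notin A$. Let $G$ have order $a$, and put $K=4a$. Let $\Phi_j$ be the average of $\mathbf H_A(s\mathbf 1_G)$ over all sets $A$ of size $j$. The two ends of this sequence are
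$$\Phi_0=p:=\mathbf D(s\mathbf 1_G),\qquad\Phi_d=\hat p:=\mathbf E(s\mathbf 1_G).$$
Writing $n=d-j$, we have
$$\Phi_{j+1}-\Phi_j=\operatorname*{avg}_{|A|=j}\ \frac1n\sum_{i\notin A}\big(\mathbf H_{A\cup\{i\}}(s\mathbf 1_G)-\mathbf H_A(s\mathbf 1_G)\big).$$

Fix $A$ and condition on the samples in the coordinates of $A$. The samples in the other coordinates remain independent and uniform. For each of the $k^j$ grid points $x_A$, apply Lemma 7 to the function $s(x_A,\cdot)$. By Lemma 5, its conclusion covers the corresponding restriction of $G$. Averaging over $x_A$ and $A$ gives
$$|\Phi_{j+1}-\Phi_j|\le\rho_j(\Phi_j+K\gamma)+B_j(\gamma),\qquad\rho_j=\frac{31L}{\sqrt{(d-j)\gamma k}}.\tag{7}$$
Here $B_j(\gamma)\ge0$ does not depend on $G$ or $a$, and $\mathbb EB_j(\gamma)\le76k^2e^{-L}$.

Since $\sum_{n=1}^dn^{-1/2}\le2\sqrt d$, we have $\sum_j\rho_j\le\sqrt{\gamma_0/\gamma}\le1$. By (7), the deviations $t_j=|\Phi_j-p|$ satisfy
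$$t_{j+1}\le(1+\rho_j)t_j+\rho_j(p+K\gamma)+B_j(\gamma).$$
Iterating from $t_0=0$, and using $\prod_j(1+\rho_j)\le e<3$, we obtain
$$|\hat p-p|\le3\sqrt{\frac{\gamma_0}\gamma}\,(p+K\gamma)+3\sum_jB_j(\gamma).\tag{8}$$

**Choosing the cell size.** Let $\Gamma=\{\gamma_0,2\gamma_0,4\gamma_0,\dots\}\cap(0,1]$. This set has at most $k$ elements, so
$$\mathbb E\sum_{\gamma\in\Gamma}\sum_jB_j(\gamma)\le76k^4e^{-L}=\frac\delta k.$$
By Markov's inequality, the double sum is at most $1/k$ with probability at least $1-\delta$. This event does not involve $G$, so on it we may choose $\gamma\in\Gamma$ separately for each $G$.

Put $\kappa=K\gamma_0$, and note that $\kappa\ge1/k$.

- If $p\le\kappa$, take $\gamma=\gamma_0$. Then (8) gives $|\hat p-p|\le9\kappa$.
- If $p>\kappa$, take $\gamma\in\Gamma$ with $\frac p{2K}<\gamma\le\frac pK$. Then (8) gives $|\hat p-p|\le6\sqrt{2\kappa p}+3\kappa$.

In both cases,
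$$|\hat p-p|\le9\sqrt{\kappa p}+9\kappa.$$
This implies $\sqrt{\hat p}\le\sqrt p+5\sqrt\kappa$. It also implies $\sqrt p-\sqrt{\hat p}\le10\sqrt\kappa$. Indeed, this is immediate when $p\le100\kappa$, and otherwise it follows from $\sqrt p-\sqrt{\hat p}\le|\hat p-p|/\sqrt p$. Finally, $\sqrt\kappa=124L\sqrt{ad/k}$ and $L=O(\log(2k/\delta))$. This proves Theorem 2. ∎

**Upper bounds in Theorems 1 and 3.** For a monotone $g$ and any distribution $\mathbf Q$,
$$\mathrm{err}_{\mathbf Q}(g)=\mathbf Q\big(f\,\mathbf 1_{\{g=0\}}\big)+\mathbf Q\big((1-f)\,\mathbf 1_{\{g=1\}}\big).$$
Both sets have order one. Apply Theorem 2 to $s=f$ and to $s=1-f$, each with failure probability $\delta/2$. By the triangle inequality in $\mathbb R^2$, with probability at least $1-\delta$ every monotone $g$ satisfies
$$\Big|\sqrt{\mathrm{err}_{\mathbf E}(g)}-\sqrt{\mathrm{err}_{\mathbf D}(g)}\Big|\le\eta,\qquad\text{where }\eta=O\Big(\sqrt{\frac dk}\,\log\frac{2k}\delta\Big).\tag{9}$$
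Taking infima over $g$ proves Theorem 1(a).

For Theorem 3, query $f$ on the grid and return a monotone $\hat g$ that minimizes $\mathrm{err}_{\mathbf E}$. Two applications of (9) give $\sqrt{\mathrm{err}_{\mathbf D}(\hat g)}\le\sqrt{\mathrm{dist}_{\mathbf D}(f)}+2\eta$. The expected excess error is therefore at most $4\eta\sqrt\varepsilon+4\eta^2+\delta$. With $\delta=\alpha/2$, this is at most $\alpha$ for some $k=\tilde O(d(\varepsilon+\alpha)/\alpha^2)$. ∎

## 4 Lower Bounds

Both lower bounds use one function on $\{0,1,2\}^d$. Let $e_i$ be the $i$-th unit vector. Define
$$f(0)=0,\qquad f(e_i)=1,\qquad f(2e_i)=0,$$
and let $f(x)=1$ whenever $x$ has at least two nonzero coordinates.

**Lemma 8.** *For every product distribution $\mathbf Q=\prod_i\mathcal Q_i$ on $\{0,1,2\}^d$,*
$$\mathrm{dist}_{\mathbf Q}(f)=\sum_{i=1}^d\min\{\mathcal Q_i(1),\mathcal Q_i(2)\}\prod_{j\ne i}\mathcal Q_j(0).$$

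*Proof.* A monotone function errs on at least one point of each of the disjoint pairs $\{e_i,2e_i\}$. Conversely, flip $f$ at the lighter point of each pair. The resulting function is constant on each pair, is zero at the origin, and is one everywhere else. So it is monotone. ∎

Given $0<\varepsilon\le1/8$, choose $q\in(0,\frac1{4d}]$ such that
$$dq(1-2q)^{d-1}=\varepsilon.\tag{10}$$
On this range $(1-2q)^{d-1}\ge1/2$. So such a $q$ exists by continuity, and it satisfies $q\le2\varepsilon/d$.

### 4.1 Completing the Proof of Theorem 1

Give every coordinate the probabilities $(1-2q,q,q)$. By Lemma 8 and (10), $\mathrm{dist}_{\mathbf D}(f)=\varepsilon$. Let $N_1$ and $N_2$ count the ones and the twos among $k$ samples of a single coordinate. Lemma 8 and independence across coordinates give
$$\mathbb E[\mathrm{dist}_{\mathbf E}(f)]=d(1-2q)^{d-1}\,\frac{\mathbb E\min\{N_1,N_2\}}k=\varepsilon\Big(1-\frac{\mathbb E|S|}v\Big),$$
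where $S=N_1-N_2$ and $v=2kq$.

The variable $S$ is a sum of $k$ independent symmetric variables in $\{-1,0,1\}$. It satisfies $\mathbb ES^2=v$ and $\mathbb ES^4\le v+3v^2$. By Hölder's inequality,
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac v{\sqrt{1+3v}}.$$
The stated bound follows from $3v\le12k\varepsilon/d$.

To pass to the uniform distribution on $(0,1)^d$, compose $f$ with the quantile functions of the marginals. By Lemma 3, this changes neither the true distance nor the distance on the grid. ∎

### 4.2 Completing the Proof of Theorem 3

We may reveal $f$ to the learner, so that queries give no further information. Suppose first that $\varepsilon>0$, and take $q$ from (10). Let
$$\theta=\min\Big\{1,\sqrt{\frac d{32k\varepsilon}}\Big\}.$$
Draw $\sigma$ uniformly from $\{-1,1\}^d$, and give coordinate $i$ the probabilities
$$\big(1-2q,\ q(1+\sigma_i\theta),\ q(1-\sigma_i\theta)\big).$$
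By Lemma 8, $\mathrm{dist}_{\mathbf D}(f)=(1-\theta)\varepsilon\le\varepsilon$.

Let $g$ be the learner's output. Define the guess $\hat\sigma_i=1$ if $g(e_i)=1$, and $\hat\sigma_i=-1$ otherwise. If $\hat\sigma_i\ne\sigma_i$, then monotonicity forces $g$ to err on the heavier point of $\{e_i,2e_i\}$. So the excess error is at least
$$2q\theta(1-2q)^{d-1}\cdot\big|\{i:\hat\sigma_i\ne\sigma_i\}\big|.$$

The two possible marginals of coordinate $i$ have squared Hellinger distance $2q(1-\sqrt{1-\theta^2})\le2q\theta^2$. By Lemma 1, flipping $\sigma_i$ changes the law of the samples by at most $2\theta\sqrt{kq}\le1/2$ in total variation. Each guess is therefore wrong with probability at least $1/4$. Using (10), the expected excess error is at least
$$\frac{\varepsilon\theta}2=\frac12\min\Big\{\varepsilon,\sqrt{\frac{\varepsilon d}{32k}}\Big\}.$$
If $\alpha<\varepsilon/2$, this forces $k\ge\varepsilon d/(128\alpha^2)$.

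Next, repeat the construction with $\varepsilon'=\min\{\frac18,\frac d{32k}\}$ in place of $\varepsilon$. Now $\theta=1$, so $\mathrm{dist}_{\mathbf D}(f)=0$, and these instances are allowed for every $\varepsilon\ge0$. The expected excess error is at least $\varepsilon'/2$. Since $\alpha<1/16$, this forces $k\ge d/(64\alpha)$.

The two bounds together give $k=\Omega(d(\varepsilon+\alpha)/\alpha^2)$. ∎

## Appendix A. Proof of Sampling Lemma 6

For a fixed interval $J$, apply Lemma 2 with $M=1/k$ and $V=\frac1k\int_Js$. With probability at least $1-2e^{-L}$,
$$|\Delta_\ell(J)|\le\sqrt{\frac{2L}k\int_Js}+\frac Lk.$$
Take a union bound over the open and the closed intervals whose endpoints are distinct multiples of $1/k$. There are at most $k(k+1)\le2k^2$ of them, so the failure probability is at most $4k^2e^{-L}$.

Any interval $J$ satisfies $J^-\subseteq J\subseteq J^+$ for intervals $J^\pm$ in this family, where $J^-$ may be empty. We can choose each of them to differ from $J$ in length by at most $2/k$. Since $0\le s\le1$,
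$$\Delta_\ell(J^-)-\frac2k\le\Delta_\ell(J)\le\Delta_\ell(J^+)+\frac2k.$$
Hence
$$|\Delta_\ell(J)|\le\sqrt{\frac{2L}k\Big(\int_Js+\frac2k\Big)}+\frac{L+2}k\le\sqrt{\frac{2L}k\int_Js}+\frac{5L}k,$$
where the last step uses $L\ge1$. ∎

## Appendix B. Proof of Lemma 5

Each case of Definition 1 is preserved when coordinates are fixed, and complementation does not change the boundary weight. We treat the three cases in turn.

**Boolean combinations.** On each line, use the endpoints of all $r$ unate sets. The proof of Lemma 4 gives $\partial(G')\le2r\sqrt{n\lambda}$.

**Sets with interval sections.** Each line needs at most two endpoints, and $w\le3/2$. So $\partial(G')\le3n\le3\sqrt d\,\sqrt{n\lambda}$.

**Intersections.** Let $G'=U_1\cap\dots\cap U_N$, where $U_m$ is unate with signs $\sigma^m$. Put $t=1+\ln N$ and
$$b(u)=\sqrt{\min\{u,1-u\}+t/n}-\sqrt{t/n}.$$
Then $b\ge0$, $b(0)=b(1)=0$ and $\sqrt w\le b+\sqrt{t/n}$. Moreover, $|b'|\le\frac12\sqrt{n/t}$, and $\int_0^1(b')^2\le\lambda/2$ by (1).

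Let $G_m=U_1\cap\dots\cap U_m$, with $G_0=(0,1)^n$. Fix a line $\ell$ in direction $i$. Among the first $m$ sets, let $l_m$ be the largest endpoint on $\ell$ of a set with sign $+1$ in direction $i$, or $0$ if there is none. Let $r_m$ be the smallest endpoint of a set with sign $-1$, or $1$ if there is none. If $l_m\le r_m$, then $G_m\cap\ell$ equals $[l_m,r_m]$ up to its endpoints, and we put $\pi_m=b(l_m)+b(r_m)$. Otherwise $G_m\cap\ell$ is empty, and we put $\pi_m=0$. Thus
$$\pi_0=0,\qquad c(G'\cap\ell)\le\pi_N+2\sqrt{t/n}.$$

We claim that
$$\pi_m-\pi_{m-1}\le\sigma_i^m\int_{(G_{m-1}\setminus G_m)\cap\ell}b'(u)\,du.\tag{11}$$
If $l_{m-1}>r_{m-1}$, both sides vanish. Otherwise, suppose that $\sigma_i^m=1$, and let $\tau$ be the endpoint of $U_m\cap\ell$.

- If $\tau\le l_{m-1}$, both sides vanish.
- If $l_{m-1}<\tau\le r_{m-1}$, both sides equal $b(\tau)-b(l_{m-1})$.
- If $\tau>r_{m-1}$, the left side is $-b(l_{m-1})-b(r_{m-1})$ and the right side is $b(r_{m-1})-b(l_{m-1})$. The inequality holds because $b\ge0$.

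The case $\sigma_i^m=-1$ is symmetric, so (11) holds.

Put $S_m(x)=\sum_i\sigma_i^mb'(x_i)$ and $S_0=0$. Sum (11) over $m$ and $i$, and average over lines. The sets $G_{m-1}\setminus G_m$ are disjoint, so for a uniform point $x$,
$$\sum_i\mathbb E_{\ell\parallel i}\,\pi_N\le\sum_{m=1}^N\mathbb E\big[S_m\mathbf 1_{G_{m-1}\setminus G_m}\big]\le\mathbb E\max_{0\le m\le N}S_m.$$

Take $\theta=\sqrt{t/(n\lambda)}$, so that $|\theta b'|\le1$. We have $\int_0^1b'=0$, and $e^z\le1+z+z^2$ for $|z|\le1$. Hence $\mathbb Ee^{\theta S_m}\le e^{\theta^2n\lambda/2}$. By Jensen's inequality and $\ln(N+1)\le t$,
$$\mathbb E\max_mS_m\le\frac{\ln(N+1)}\theta+\frac{\theta n\lambda}2\le\frac32\sqrt{tn\lambda}.$$
We conclude that $\partial(G')\le\frac32\sqrt{tn\lambda}+2\sqrt{tn}\le4\sqrt t\,\sqrt{n\lambda}$. ∎
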